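\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{The cost of fast controls for the one-dimensional Schr\"odinger--Poisson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equation $iu_t=-u_{xx}+\alpha u+\kappa(|x|*|u|^2)u+\psi h$ on the line, where $\kappa\ne0$, the potential $\alpha$ is smooth and Lipschitz, and the control $h$ acts outside $[-R,R]$. De Leo, S\'anchez Fern\'andez de la Vega and Rial proved that a model of this type is controllable near the origin. We determine how large the control must be when the time $T$ is short. For any two states of the energy space whose moduli differ on $(-R,R)$, the infimum of the $L^2$ norms of the controls joining them is of exact order $T^{-3/2}$. For $\kappa=0$, the cost of steering such a state to zero grows faster than any power of $1/T$. If a state reaches depth $d>0$ inside the uncontrolled interval, we prove that steering it to zero costs at least
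\[
\Big(\tfrac{3j}{2}\sqrt{\tfrac{d}{2|\kappa|}}+o(1)\Big)T^{-3/2},
\]
where $j$ is the first positive zero of the Bessel function $J_{1/3}$. This bound is attained by every smooth compactly supported state that vanishes for $x<0$, whatever its amplitude.

\medskip\noindent
Keywords: Schr\"odinger--Poisson equation; internal controllability; cost of fast controls; normal form; six-wave interaction.

\noindent
AMS Subject Classification: 93B05, 81Q93, 35Q55.
\end{abstract}

\section{Introduction}

The subject of this paper is the controlled Schr\"odinger--Poisson equation
\begin{equation}\label{eq}
iu_t=-u_{xx}+\alpha(x)u+m(u)u+\psi(x)h(x,t),\qquad
m(u)=\kappa\int|x-y|\,|u(y)|^2dy,
\end{equation}
in the energy space $\cH=\{\phi\in H^1(\R):\int|x||\phi|^2<\infty\}$. The constant $\kappa\neq0$ may have either sign. The potential $\alpha\in C^\infty(\R)$ is real and $\alpha'$ is bounded, so constant electric fields are included. The function $\psi\in C^1(\R;[0,1])$ vanishes exactly on $[-R,R]$, where $R>0$, and equals $1$ for $|x|\ge R+1$.

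A \emph{trajectory} is a distributional solution $u\in C([0,T];\cH)$ of \eqref{eq} with $h\in L^2(0,T;L^2(\R))$. We write $\|h\|_T$ for the norm of the latter space and define the cost
\[
\cC_T(u_0,u_1)=\inf\{\|h\|_T:\ u\text{ is a trajectory with control }h,\ u(0)=u_0,\ u(T)=u_1\}.
\]
Our lower bounds hold for every trajectory and our upper bounds come from exhibiting one, so uniqueness plays no role.

De Leo, S\'anchez Fern\'andez de la Vega and Rial \cite{DSR} studied a model derived from \eqref{eq}. They split the Poisson kernel as $\mu(x)+(|x-y|-\mu(x))$, where $\mu$ is a smoothing of $|x|$, and absorb the first part into $\alpha$. Following Rosier and Zhang \cite{RZ}, they prove that small states can be joined in any time by controls in $L^2(0,T;\cH)$. They also show that compactly supported controls do not suffice for two linear models. Their observability constant comes from a compactness argument, so its dependence on $T$ is not known. We ask how far the positive result can be improved when the states are large and $T$ is small. Since the control changes the total charge, we keep the kernel unsplit. The lower bounds also hold for the split model, with another constant (Remark \ref{split}).

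For linear Schr\"odinger equations, the worst-case cost of fast controls is exponential in $1/T$ in the settings of Miller \cite{Mi}. For \eqref{eq} with $\kappa=0$, every fixed state that does not vanish identically on $(-R,R)$ has a null control cost that grows faster than all powers of $1/T$ (Remark \ref{linear}). The linear theory with a potential of linear growth has recently been extended to measurable sets: for the potential $|x|$, the observable sets are the thick ones \cite{CLL}.

For large data and local nonlinearities, Laurent \cite{La} proved controllability of the cubic equation on an interval in large time. Zhang and Li \cite{ZL} obtained arbitrary times for Lipschitz and logarithmic nonlinearities, with cost bounds containing a factor $e^{C/T}$. Niu and Xiang \cite{NX} obtained arbitrary times for the cubic equation on the circle, and their main theorem does not estimate the cost. That a nonlinear term can tame the cost of fast controls was observed by Beauchard and Marbach \cite{BM}, for a parabolic system built for the purpose. We know of no earlier determination of the small-time order of the cost for a nonlinear Schr\"odinger equation with a localized source.

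We first find this order. If $u_0,u_1\in\cH$ and $|u_0|\not\equiv|u_1|$ on $(-R,R)$, then
\begin{equation}\label{order}
0<\liminf_{T\to0}T^{3/2}\cC_T(u_0,u_1)\le\limsup_{T\to0}T^{3/2}\cC_T(u_0,u_1)\le C\sqrt{R/|\kappa|},
\end{equation}
where $C$ is an absolute constant (Theorems \ref{global} and \ref{lower}). So the nonlinearity makes the cost polynomial, and no choice of control lowers the exponent.

We then find the sharp constant for null control. Put
\[
d(u_0)=\sup\{R-|x|:u_0(x)\ne0\},\qquad c_*=\frac{3j}{2\sqrt2}=3.078\ldots,
\]
where $j$ is the first positive zero of $J_{1/3}$. Every $u_0\in\cH$ with $d(u_0)>0$ satisfies $\liminf T^{3/2}\cC_T(u_0,0)\ge c_*\sqrt{d(u_0)/|\kappa|}$. If moreover $u_0\in C_c^\infty(\R)$ vanishes for $x<0$, then
\begin{equation}\label{sharp}
\lim_{T\to0}T^{3/2}\cC_T(u_0,0)=c_*\sqrt{d(u_0)/|\kappa|},
\end{equation}
and controls in $L^2(0,T;\cH)$, the class used in \cite{DSR}, achieve this value (Corollary \ref{exact}). The limit depends on the datum only through an endpoint of its support. It does not depend on $\alpha$ or on the sign of $\kappa$. We do not determine the limit for rough data or for data on both sides of the origin, and the controls behind the upper bound in \eqref{order} are only shown to be square integrable.

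Three mechanisms are involved. A charge of size $T^{-2}$ created in the control region produces a uniform field that sweeps the state out of $[-R,R]$. This is an instance of Coron's return method \cite{Co}, and an auxiliary wave also produces transport in \cite{NX}. The sweep leaves a remainder which is $O(T^N)$ for all $N$, but which we cannot afford to remove by linear theory. We remove it exactly, at negligible cost, by a resonant interaction of high-frequency packets. This step combines a power series expansion \cite{Co,NX}, multiphase geometric optics \cite{CDS} and a time iteration as in \cite{LR}. The role of six-wave resonances in one dimension is known in wave turbulence \cite{BLNR}.

The lower bound must show that no such interference can cancel a state of size one, although the control may create waves of size $1/T$. It uses a two-particle identity, in the spirit of bilinear virial identities \cite{PV} and normal forms \cite{Sh}, together with exponential weights as in \cite{CT}.

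Section 2 collects the tools. Section 3 constructs the controls. Section 4, which is independent of Section 3 except for Corollary \ref{exact}, proves the lower bounds.

\section{Preliminaries}

We use the following notation.
\begin{itemize}
\item $\|\cdot\|$ and $\langle f,g\rangle=\int f\bar g$ refer to $L^2(\R)$, and $\|\cdot\|_p$ to $L^p(\R)$. Also $D=-i\partial_x$ and $S(t)=e^{it\partial_x^2}$.
\item $\cR u=iu_t+u_{xx}-\alpha u-m(u)u$, so that \eqref{eq} reads $\cR u=\psi h$.
\item For $k=1,\dots,4$, the cutoff $\theta_k\in C_c^\infty(\R;[0,1])$ equals $1$ on $|x|\le R+k$ and is supported in $|x|<R+k+1$.
\item $O(\tau^\infty)$ means $O(\tau^N)$ for every $N$.
\end{itemize}
Trajectories can be concatenated. If $u$ is a trajectory, so is $\bar u(T-t)$, with a control of the same norm.

\subsection{Existence of dynamics}

Let $V(t,x)$ be real, continuous, and Lipschitz in $x$ uniformly in $t$. Then $i\phi_t=-\phi_{xx}+V\phi$ has a unitary propagator on $L^2$. Data in $\cH$ give solutions in $C([0,T];\cH)$, with
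\begin{equation}\label{energy}
\|\phi_x(t)\|\le\|\phi_x(0)\|+\|\phi\|\int_0^t\|V_x\|_\infty,\qquad
\Big|\frac d{dt}\int\langle x\rangle|\phi|^2\Big|\le2\|\phi\|\|\phi_x\|.
\end{equation}
This is standard: the estimates hold for truncations of $V$, and one passes to the limit using the compact embedding $\cH\subset L^2$. Every trajectory satisfies
\begin{equation}\label{mass}
\Big|\frac d{dt}\|u(t)\|\Big|\le\|h(t)\|,\qquad \|m(u)_x\|_\infty\le|\kappa|\,\|u\|^2 .
\end{equation}

\begin{lemma}\label{cut}
Let $u_0\in\cH$ and $0<\tau\le1$. There is a trajectory on $[0,\tau]$ starting at $u_0$ such that $\supp u(\tau)\subset[-R-2,R+2]$, $\|u(\tau)\|_{H^1}\le C$ and $\|h\|_\tau\le C\tau^{-1/2}$, with $C$ independent of $\tau$.
\end{lemma}

\begin{proof}
Put $\theta=1-(t/\tau)(1-\theta_1)$. For $z$ in the closed ball of radius $\|u_0\|$ in $C([0,\tau];L^2)$, let $\mathcal Tz$ solve the linear equation with datum $u_0$ and potential
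\[
V_z=\alpha+\kappa\int(|x-y|-|y|)\,|\theta z|^2(y)\,dy .
\]
By \eqref{energy}, the image of $\mathcal T$ is bounded in $C([0,\tau];\cH)\cap C^1([0,\tau];\cH')$. It is therefore relatively compact in the ball. Since $|V_z-V_{z'}|\le C|x|\|z-z'\|$, we have $\frac d{dt}\|\mathcal Tz-\mathcal Tz'\|^2\le C\|z-z'\|$, so $\mathcal T$ is continuous.

Schauder's theorem gives a fixed point. Multiplying it by a phase depending on $t$, we get a solution of $iv_t=-v_{xx}+(\alpha+m(\theta v))v$ which is bounded in $\cH$. Then $u=\theta v$ satisfies $\cR u=i\theta_tv+2\theta_xv_x+\theta_{xx}v$. This is $O(1/\tau)$ in $L^2$ and is supported where $\psi=1$.
\end{proof}

\subsection{Uniform electric fields}

Let $E(t)$ be real and continuous. Let $\theta(t,x)$ be a smooth real cutoff, and let $\omega\in C_c^\infty(\R)$ be real and equal to $1$ on the support of each $\theta(t,\cdot)$. If
\begin{equation}\label{aux}
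iv_t+v_{xx}+E(t)xv=\omega\,\big(\alpha+m(\theta v)\big)v+g,
\end{equation}
then
\begin{equation}\label{resid}
\cR(\theta v)+E(t)x\,\theta v=i\theta_tv+2\theta_xv_x+\theta_{xx}v+\theta g .
\end{equation}
The field is removed by the Avron--Herbst transformation \cite{AH}. Put
\begin{equation}\label{frame}
X(t)=2\int_0^t(t-s)E(s)\,ds,\qquad v(t,x)=e^{\frac i2X'(t)x-\frac i4\int_0^tX'^2}\,z(t,x-X(t)).
\end{equation}
Then \eqref{aux} becomes
\begin{equation}\label{auxz}
iz_t+z_{yy}=\cN(t,z)+\tilde g .
\end{equation}
Here $\cN(t,z)$ is the first term on the right of \eqref{aux} with $\omega,\alpha,\theta$ evaluated at $y+X(t)$, and $\tilde g$ is the transform of $g$.

We only use cutoffs whose $x$-derivatives are bounded independently of $T$. Hence $\cN(t,\cdot)$ is Lipschitz on bounded sets of $H^k$, $k\ge1$, uniformly in $t$, $T$ and $E$. When $g=0$ the $L^2$ norm is conserved. Since $m(u)_{xx}=2\kappa|u|^2$, induction on $k$ then shows that data in $H^k$ give solutions $z$ bounded in $H^k$ on $[0,T]$, uniformly in $T\le1$ and $E$.

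The constant $c_*$ comes from maximizing $X(T)$.

\begin{lemma}\label{bessel}
Every real $A\in H_0^1(0,1)$ satisfies $2\int_0^1(1-s)A^2\,ds\le c_*^{-2}\int_0^1A'^2\,ds$. Equality holds for the smooth function $A_*(s)=\sqrt{1-s}\,J_{1/3}\big(j(1-s)^{3/2}\big)$.
\end{lemma}

\begin{proof}
The function $A_*$ vanishes at $0$ and $1$, is positive in between, and solves $-A_*''=\frac94j^2(1-s)A_*$. So it is the first eigenfunction of this weighted problem, and $\frac94j^2=2c_*^2$.
\end{proof}

\subsection{Estimates for the evolution}

A family $z$ depending on a small parameter $\tau$ is \emph{negligible} on an open set $I$ if $\sup_t\|\zeta z(t)\|_{H^k}=O(\tau^\infty)$ for all $k$ and all $\zeta\in C_c^\infty(I)$.

\begin{lemma}\label{slow}
Let $iz_t=-z_{xx}+Wz+F$ on $[0,\tau]$, where $W$ is real and each of its $x$-derivatives is bounded uniformly in $t,\tau$. Assume that $\sup_t\|z\|_{H^k}\le C_k\tau^{-C}\lambda^k$ for all $k$, where $1\le\lambda\le\tau^{-1/2}$ and $C$ is independent of $k$. If $z(0)$ and $F$ are negligible on $I$, then so is $z$.
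\end{lemma}

\begin{proof}
The propagator is uniformly bounded in the norms $\|f\|_{k,\lambda}=\sum_{l\le k}\lambda^{-l}\|\partial^lf\|$. Take $\tilde\zeta\in C_c^\infty(I)$ equal to $1$ near $\supp\zeta$. Duhamel's formula for $\zeta z$ gives
\[
\sup_t\|\zeta z\|_{k,\lambda}\le C\tau\lambda\sup_t\|\tilde\zeta z\|_{k+1,\lambda}+O(\tau^\infty).
\]
Iterate with nested cutoffs. Each step gains a factor $\tau^{1/2}$.
\end{proof}

\begin{remark}\label{linear}
Suppose that $\kappa=0$ and $u(T)=0$. Let $\phi$ solve $i\phi_t=-\phi_{xx}+\theta_1\alpha\phi$ with $\phi(0)\in C_c^\infty(-R,R)$, and let $\zeta\in C_c^\infty(-R,R)$ equal $1$ near $\supp\phi(0)$. Lemma \ref{slow} gives $\frac d{dt}\langle u,\zeta\phi\rangle=O(T^\infty)\|u\|$. Hence $|\langle u_0,\phi(0)\rangle|\le O(T^\infty)\|h\|_T$, and the linear cost exceeds every power of $1/T$ unless $u_0=0$ on $(-R,R)$.
\end{remark}

\section{Controllability}

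We begin by showing that a charge in the control region produces a uniform field, and we compute its price.

\begin{lemma}\label{charge}
Let $A\in C^1([0,1])$ be real with $A(0)=A(1)=0$, and let $L_0>R+1$ and $0<\eps<1$. For each $T\le1$ there is a continuous function $E$ with
\begin{equation}\label{field}
(1-\eps)|\kappa|T^{-2}A(t/T)^2\le E(t)\le|\kappa|T^{-2}A(t/T)^2
\end{equation}
and the following property. Suppose that $v\in C([0,T];H^1)$ is supported in $[-L_0,L_0]$, that $\sup_t\|v\|\le B$, and that $\cR v+Exv=\psi h_0$. Then there is a trajectory from $v(0)$ to $v(T)$ times a constant of modulus one, whose control satisfies
\[
\|h\|_T\le\|h_0\|_T+(\|A'\|_{L^2}+\eps)T^{-3/2}+CT^{-1/2}.
\]
Here $C$ is independent of $T$. If $h_0\in L^2(0,T;\cH)$, then so is $h$.
\end{lemma}

\begin{proof}
Let $L$ be large. Take $\vartheta\in C_c^\infty(\R;[0,1])$ supported in $x>L_0$ if $\kappa>0$, and in $x<-L_0$ if $\kappa<0$, and equal to $1$ on a unit interval. Take $\omega\in C_c^\infty(\R;[0,1])$ equal to $1$ on $\supp\vartheta$. We can arrange that $|\vartheta'|,|\omega'|\le1/L$ and that $\supp\omega$ has diameter $O(L)$.

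Put $a(t)=T^{-1}A(t/T)$ and solve
\[
i\Theta_t=-\Theta_{xx}+a^2\,\omega\,m(\vartheta\Theta)\,\Theta .
\]
The datum is a translate of a fixed bump with $\|\Theta(0)\|=1$, supported where $\vartheta=1$. The solution is smooth in $x$. The potential has gradient at most $CT^{-2}$, with $C$ independent of $L$, so $\|\Theta_x\|\le C/T$ by \eqref{energy}. Therefore $|\frac d{dt}\|\vartheta\Theta\|^2|\le C/(LT)$ and $\|\vartheta\Theta\|^2\ge1-C/L$.

Set $U=a\vartheta\Theta$ and $E=|\kappa|\|U\|^2$. Then \eqref{field} holds for large $L$, and
\[
iU_t+U_{xx}-m(U)U=ia'\vartheta\Theta+a(2\vartheta'\Theta_x+\vartheta''\Theta).
\]
The right side has $\|\cdot\|_T$ norm at most $(\|A'\|_{L^2}+C/L)T^{-3/2}+C_LT^{-1/2}$. Fix $L$ so that $C/L\le\eps$.

On $[-L_0,L_0]$ we have exactly $m(U)=-E(t)x+c(t)$, with $c$ real. Let $u=e^{-i\int_0^tc}v+U$. The two terms have disjoint supports, so $m(u)=m(v)+m(U)$ and
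\[
\cR u=e^{-i\int_0^tc}\psi h_0+\big(iU_t+U_{xx}-m(U)U\big)-(\alpha+m(v))U .
\]
The last term has $\|\cdot\|_T$ norm $O(T^{-1/2})$. Finally, $\psi=1$ on $\supp U$, and $U(0)=U(T)=0$.
\end{proof}

\subsection{Linear system}

In the frame \eqref{frame} the uncontrolled interval moves. If it accelerates enough, the free equation is observable with a constant of order $1/T$. Fix $\zeta\in C^\infty(\R;[0,1])$ with $\zeta=0$ on $|x|\le3R/2$ and $\zeta=1$ on $|x|\ge2R$. Write $\zeta_t=\zeta(\cdot+X(t))$.

\begin{lemma}\label{obs}
Assume that $X(t)-2X(t+T/4)+X(t+T/2)\ge8\pi R$ for $0\le t\le T/4$. Then the operator $\mathcal G=\int_0^TS(-t)\zeta_t^2S(t)\,dt$ satisfies $\mathcal G\ge T/192$ on $L^2$, and $\|\mathcal G^{-1}\|_{H^1\to H^1}\le C/T$.
\end{lemma}

\begin{proof}
Put $t_k=t+kT/4$ for $k=0,1,2$. Let $c$ be the second difference in the statement and $\beta=\pi/c\le1/(8R)$. Consider the unitary operators
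\[
Q_k=S(-t_k)e^{i\beta(y+X(t_k))}S(t_k)=e^{i\beta(y+2t_kD+X(t_k))}.
\]
The Weyl relations give $Q_0Q_1^{-1}Q_2Q_1^{-1}=e^{i\beta c}=-1$. On the other hand, $|e^{i\beta x}-1|\le\frac14+2\zeta(x)$, so
\[
\|(Q_k^{\pm1}-1)\phi\|\le\tfrac14\|\phi\|+2\|\zeta_{t_k}S(t_k)\phi\|.
\]
Telescoping the product gives $2\|\phi\|\le\|\phi\|+4\sum_k\|\zeta_{t_k}S(t_k)\phi\|$. Squaring and integrating over $t\in[0,T/4]$ proves the first claim. The second follows from $\|[\partial_y,\mathcal G]\|\le CT$ and $[\partial_y,\mathcal G^{-1}]=-\mathcal G^{-1}[\partial_y,\mathcal G]\mathcal G^{-1}$.
\end{proof}

\subsection{Nonlinear system: arbitrary states}

\begin{theorem}\label{global}
There is an absolute constant $C$ such that, for all $u_0,u_1\in\cH$,
\[
\limsup_{T\to0}T^{3/2}\cC_T(u_0,u_1)\le C\sqrt{R/|\kappa|}.
\]
\end{theorem}

\begin{proof}
Divide $[0,T]$ into four equal parts. By time reversal and Lemma \ref{cut}, it suffices to steer to zero data $u_0$ that are supported in $[-R-2,R+2]$ and lie in a bounded set of $H^1$.

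Apply Lemma \ref{charge} with $L_0=R+3$, $\eps\le1/2$ and $A(s)=C_0\sqrt{R/|\kappa|}\sin\pi s$. Since $X''=2E$, the hypothesis of Lemma \ref{obs} holds if the absolute constant $C_0$ is large.

Consider \eqref{auxz} with $\theta=\theta_2$, $\omega=\theta_3$ and $\tilde g=\zeta_t^2S(t)\phi$. For $z\in C([0,T];H^1)$ define
\begin{align*}
\phi[z]&=-\mathcal G^{-1}\Big(iu_0+\int_0^TS(-s)\cN(s,z)\,ds\Big),\\
\Gamma(z)(t)&=S(t)u_0-i\int_0^tS(t-s)\big(\cN(s,z)+\zeta_s^2S(s)\phi[z]\big)ds .
\end{align*}
Then $\Gamma(z)(T)=0$. By Lemma \ref{obs}, $\|\Gamma(z)\|_{L^\infty H^1}\le C\|u_0\|_{H^1}+CT\|\cN(\cdot,z)\|_{L^\infty H^1}$, and similarly for differences. So, for small $T$, the map $\Gamma$ is a contraction of a ball whose radius does not depend on $T$. Its fixed point has $\|\phi\|_{H^1}\le C/T$.

Return to $v$ by \eqref{frame}. Since $|X'|\le C/T$, the right side of \eqref{resid} is $O(1/T)$ in $L^2$. It is supported where $\psi$ is bounded below, so it equals $\psi h_0$ with $\|h_0\|_T=O(T^{-1/2})$. Apply Lemma \ref{charge} to $\theta_2v$ and let $\eps\to0$.
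\end{proof}

\subsection{Nonlinear system: small states}

The field in Theorem \ref{global} is stronger than the lower bound allows us to use if we want the sharp constant. With the optimal field we shall only reach a state of size $O(T^\infty)$. The next theorem removes such a state. By Remark \ref{linear}, it is false for $\kappa=0$.

\begin{theorem}\label{small}
There are $q$ and $T_0>0$ with the following property. If $T\le T_0$, $\supp u_0\subset[-R-3,R+3]$ and $\|u_0\|_{H^2}\le T^q$, then $u_0$ can be steered to zero in time $T$ with $\|h\|_{L^2(0,T;\cH)}\le T$.
\end{theorem}

We first establish a lemma. Put $\omega=\theta_4$, $H=-\partial_x^2+\omega\alpha$ and
\[
N(f_1,f_2,f_3)=\kappa\,\omega\,f_3\;|x|*(\theta_2^2f_1\bar f_2).
\]
The map $N$ is bounded from $(H^2)^3$ to $H^2$. Equation \eqref{aux} with $\theta=\theta_2$ and $E=g=0$ reads
\begin{equation}\label{auxN}
iw_t=Hw+N(w,w,w).
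\end{equation}

\begin{lemma}\label{mix}
The following holds for every sufficiently large integer $q$. Let $p$ be supported in $[-R-2,R+2]$, with $\|p\|_{H^k}\le C_k\tau^{-k}$ for all $k$. For small $\tau$, there is a solution $w$ of \eqref{auxN} on an interval $[t_-,t_+]$ of length at most $\tau^5$ such that
\[
\theta_2w(t_-)=0,\qquad \sup_t\|w\|_{H^2}\le\tau^2,\qquad\|\theta_2w(t_+)-\tau^qp\|_{H^2}\le C\tau^{q+1}.
\]
The constant $C$ and the threshold for $\tau$ depend on $p$ only through the $C_k$.
\end{lemma}

\begin{proof}
\emph{Step 1: the expansion.} Put $\lambda=\tau^{-6}$ and $\Lambda=\lambda^M$, where $M\ge3$ is a large integer to be fixed. Put $s_0=R+5$ and $t_\pm=\pm3s_0/\Lambda$.

Call $B(t,x)$ \emph{slow} if $\sup_t\|B\|_{H^k}=O(\lambda^{k+C})$ for every $k$, with $C$ independent of $k$ and $M$. Write $O_s(\Lambda^{-l})$ for $\Lambda^{-l}$ times a slow function. Products and $x$-derivatives of slow functions are slow. For $n\in\mathbb Z$ put
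\[
e_n=e^{i(n\Lambda x-n^2\Lambda^2t)},\qquad\cL_n=i(\partial_t+2n\Lambda\partial_x)-H,
\]
so that $(i\partial_t-H)(e_nB)=e_n\cL_nB$. By Duhamel's formula,
\begin{equation}\label{duh}
\cL_nB=O_s(\Lambda^{-l})\ \text{ and }\ B(t_-)=0\quad\text{imply}\quad B=O_s(\Lambda^{-l-1}).
\end{equation}

Let $\Sigma=\{1,4,7,9\}$. With a constant $c_0\in\mathbb C$ to be chosen, define the slow profiles
\[
P_1=c_0\,p\,e^{i\lambda x^2/24},\quad P_4=\theta_2e^{-i\lambda x^2/15},\quad P_7=\theta_2,\quad P_9=\theta_2e^{i\lambda x^2/40},
\]
and put $\tilde P_n=P_n(x-2n\Lambda t)$. Let $w_1=\sum_{n\in\Sigma}e_nB_n$, where $\cL_nB_n=0$ and $B_n=\tilde P_n$ at $t=t_-$. Then $B_n=\tilde P_n+O_s(\Lambda^{-1})$, and $w_1(t_-)$ vanishes near $J=[-s_0,s_0]\supset\supp\omega$. Let $w_3$ and $w_5$ vanish at $t_-$ and solve
\begin{align*}
(i\partial_t-H)w_3&=N(w_1,w_1,w_1),\\
(i\partial_t-H)w_5&=N(w_3,w_1,w_1)+N(w_1,w_3,w_1)+N(w_1,w_1,w_3).
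\end{align*}

For slow $B,B',B''$ we have $N(e_aB,e_bB',e_cB'')=e_ne^{-i\Omega\Lambda^2t}F$, where $n=a-b+c$, $\Omega=-2(a-b)(c-b)$ and
\[
F=\kappa\,\omega B''\int|r|\,e^{-i(a-b)\Lambda r}\,(\theta_2^2B\bar B')(x-r)\,dr .
\]
The function $F$ is slow. If $a\ne b$, three integrations by parts on each half-line give
\begin{equation}\label{vertex}
F=-\frac{2\kappa}{(a-b)^2\Lambda^2}\,\theta_2^2B\bar B'B''+O_s(\Lambda^{-3}).
\end{equation}
Thus $w_3=\sum e_nB_n^{(3)}$ and $w_5=\sum e_nB_n^{(5)}$ are finite sums with slow coefficients. No element of $\Sigma$ is the sum of two elements of $\Sigma$, so $w_3$ has no harmonic $n=0$.

\emph{Step 2: nonzero harmonics leave.} We apply Lemma \ref{slow} in the frames $y=x-2n\Lambda t$. It shows that $w_1$ is negligible near $J$ for $\Lambda t\ge s_0$. Each source term above is supported in $J$ and contains a factor $w_1$ restricted to $J$. So the sources are negligible for $\Lambda t\ge s_0$.

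For $n\ne0$, the interval $J-6ns_0$ is at positive distance from all the intervals $J-2ns$ with $s\le s_0$. A second application of the lemma shows that $B_n^{(3)}(t_+)$ and $B_n^{(5)}(t_+)$ are negligible near $J$. So at time $t_+$ only $B_0^{(5)}$ remains on $J$.

\emph{Step 3: the zero harmonic.} By the same property of $\Sigma$, a harmonic $n$ of $w_3$ contributes to $B_0^{(5)}$ only if $n\notin\Sigma$. Such a harmonic comes from triples with $b\notin\{a,c\}$, for which $\Omega\neq0$.

For these triples, the equations for $B_a,B_b,B_c$ and \eqref{vertex} give $\cL_n^lF=O_s(\Lambda^{l-2})$ for $l\le2$. Also $F$ and $\cL_nF$ vanish at $t_-$. The function
\[
e^{-i\Omega\Lambda^2t}\Big(\frac F{\Omega\Lambda^2}-\frac{\cL_nF}{\Omega^2\Lambda^4}\Big)
\]
solves $\cL_nB=e^{-i\Omega\Lambda^2t}F+O_s(\Lambda^{-4})$. Hence, by \eqref{duh},
\[
B_n^{(3)}=-\frac{2\kappa\theta_2^2}{\Lambda^4}\sum_{a-b+c=n}\frac{\tilde P_a\overline{\tilde P_b}\tilde P_c}{\Omega\,(a-b)^2}\,e^{-i\Omega\Lambda^2t}+O_s(\Lambda^{-5})\qquad(n\notin\Sigma).
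\]

In the source of $B_0^{(5)}$ we have $a-b=-c\ne0$, so \eqref{vertex} applies again. Up to $O_s(\Lambda^{-7})$, this source is $4\kappa^2\Lambda^{-6}\theta_2^4$ times a combination of products of three $\tilde P$'s and two $\overline{\tilde P}$'s. The indices must satisfy one of
\[
1+1+9=4+7,\qquad4+7+7=9+9,\qquad1+4+9=7+7,
\]
which are the only such relations in $\Sigma$. Each product carries a factor $e^{-i\Omega'\Lambda^2t}$, where $\Omega'$ is the difference of the sums of squares of the two sides. Here $\Omega'=18,-48,0$ respectively. An integration by parts in $t$ shows that the first two kinds of terms contribute $O_s(\Lambda^{-8})$ to $B_0^{(5)}$.

We compute the coefficient $\gamma$ of $\tilde P_1\tilde P_4\tilde P_9\overline{\tilde P_7}^{\,2}$. For $k\in\{1,4,9\}$, let $a,c$ be the other two elements. The terms in which $w_3$ is not conjugated use the triples $(a,7,c)$ and $(c,7,a)$. The terms in which it is conjugated use $(7,k,7)$. So
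\begin{align*}
\gamma&=\sum_k\frac{\big((a-7)^{-2}+(c-7)^{-2}\big)\big(k^{-2}+(k-7)^{-2}\big)}{-2(a-7)(c-7)}-\sum_k\frac{a^{-2}+c^{-2}}{2(7-k)^4}\\
&=\frac{481}{15552}+\frac{125}{62208}-\frac{425}{419904}-\frac{97}{3359232}-\frac{41}{6561}-\frac{17}{512}=-\frac{235}{31104}\neq0 .
\end{align*}
Since $B_0^{(5)}=O_s(\Lambda^{-7})$, the term $HB_0^{(5)}$ in its equation also contributes $O_s(\Lambda^{-8})$. Therefore
\[
B_0^{(5)}(t_+)=-\frac{4i\kappa^2\gamma\,\theta_2^4}{\Lambda^7}\int P_1(x-2s)P_4(x-8s)P_9(x-18s)P_7(x-14s)^2ds+O_s(\Lambda^{-8}).
\]

The phases were chosen so that $\frac{(x-2s)^2}{24}-\frac{(x-8s)^2}{15}+\frac{(x-18s)^2}{40}=4s^2$. The integral is thus $c_0\int e^{4i\lambda s^2}f(x,s)\,ds$, where $f(x,0)=p(x)$ and $\|\partial_x^lf\|_{H^3_s}\le C\tau^{-5}$ for $l\le2$. We use the stationary phase estimate
\[
\Big|\int e^{4i\lambda s^2}f(s)\,ds-e^{i\pi/4}\sqrt{\tfrac{\pi}{4\lambda}}\,f(0)\Big|\le C\lambda^{-3/2}\|f\|_{H^3}.
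\]
Choosing $c_0$ suitably and $M$ large, we obtain
\[
\theta_2B_0^{(5)}(t_+)=\Lambda^{-7}\lambda^{-1/2}\big(p+O_{H^2}(\tau)\big).
\]
For large $M$ we also have $\|w_l\|_{H^2}\le\Lambda^3$ for $l=1,3,5$. Fix such an $M$.

\emph{Step 4: conclusion.} Define $\eps$ by $\eps^5=\tau^q\Lambda^7\lambda^{1/2}$. For large $q$ we have $\eps\Lambda^3\le\tau^3$ and $\eps^7\Lambda^9\le\tau^{q+1}$. The function $\eps w_1+\eps^3w_3+\eps^5w_5$ solves \eqref{auxN} up to $O(\eps^7\Lambda^9)$ in $H^2$. By Gronwall's lemma, the solution $w$ with the same value at $t_-$ differs from it by $O(\tau^{q+1})$. Steps 2 and 3 give the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{small}]
Fix $q\ge3$ as in Lemma \ref{mix}. Let $\supp u_0\subset[-R-3,R+3]$ and $\|u_0\|_{H^2}\le\tau^q$, with $\tau$ small. We construct a trajectory of duration at most $2\tau$, supported in $[-R-4,R+4]$, with $\|h\|_{L^2\cH}+\sup_t\|u\|_{H^2}\le\tau$. Its final state will satisfy the same two conditions as $u_0$, with $\tau/2$ in place of $\tau$.

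On $[0,\tau]$, solve \eqref{aux} with $E=g=0$, $v(0)=u_0$ and $\theta=(1-t/\tau)\theta_3+(t/\tau)\theta_1$. By \eqref{resid}, $u=\theta v$ is a trajectory whose control is $O(\tau^{q-1})$ in $H^1$. Its final state is
\[
u_1=-\tau^qp+O_{H^2}(\tau^{q+1}),\qquad p=-\tau^{-q}\theta_1S(\tau)u_0 .
\]
The identity $(x-2\tau D)^kS(\tau)u_0=S(\tau)x^ku_0$ gives $\|p\|_{H^k}\le C_k\tau^{-k}$.

Now take $w$ from Lemma \ref{mix}, and let $v$ solve \eqref{auxN} with $v(t_-)=u_1+w(t_-)$. Then $u=\theta_2v$ is a trajectory starting at $u_1$, and its control is $O(\tau^2)$ in $H^1$. We have $\|u_1\|_{H^2}\le C\tau^q$ and $t_+-t_-\le\tau^5$. Also
\[
\|(e^{-i(t_+-t_-)H}-1)p\|_{H^2}\le C\tau^5\|p\|_{H^4}\le C\tau .
\]
Hence $v(t_+)-w(t_+)=-\tau^qp+O_{H^2}(\tau^{q+1})$. It follows that $\|\theta_2v(t_+)\|_{H^2}\le C\tau^{q+1}\le(\tau/2)^q$.

Repeat the construction with $\tau/2,\tau/4,\dots$. The total time is at most $4\tau$, the total cost is at most $2\tau$, and the state tends to zero in $H^2$ with bounded support. Extend the trajectory by zero. Taking $\tau=T/4$ and replacing $q$ by $q+1$ proves the theorem.
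\end{proof}

\subsection{Nonlinear system: the optimal field}

\begin{theorem}\label{upper}
Let $d>0$, and let $u_0\in C_c^\infty(\R)$ be supported in $[R-d,\infty)$. For small $T$, the state $u_0$ can be steered to zero by controls $h\in L^2(0,T;\cH)$ with
\[
\limsup_{T\to0}T^{3/2}\|h\|_T\le c_*\sqrt{d/|\kappa|}.
\]
\end{theorem}

\begin{proof}
Fix $0<\eps<1$. Choose cutoffs $\chi_0,\chi_1\in C_c^\infty(\R;[0,1])$ equal to $1$ on $|x|\le R+\eps$, with $\chi_0=1$ on $\supp u_0$ and $\supp\chi_1\subset[-R-2\eps,R+2\eps]$. Put $\theta=(1-t/T)\chi_0+(t/T)\chi_1$. Let $A$ be the multiple of $A_*$ with
\[
\|A'\|_{L^2}=c_*\sqrt{\frac{d+3\eps}{(1-\eps)|\kappa|}},
\]
and let $E$ be given by Lemma \ref{charge}, with $L_0$ large enough to contain the supports. By \eqref{field} and Lemma \ref{bessel}, $X(T)\ge d+3\eps$. Also $|X|\le C$ and $|X'|\le C/T$.

Solve \eqref{aux} with $g=0$ and $v(0)=u_0$. The function $z$ of \eqref{frame} is bounded in every $H^k$. By Lemma \ref{slow}, it is negligible on $(-\infty,R-d)$. On $\supp\chi_1$ we have $x-X(T)\le R-d-\eps$. Hence $\|\chi_1v(T)\|_{H^2}=O(T^\infty)$.

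The right side of \eqref{resid} is smooth in $x$, is $O(1/T)$ in $L^2$, and has compact support in $|x|\ge R+\eps$. So it equals $\psi h_0$, with $h_0\in L^2(0,T;\cH)$ and $\|h_0\|_T=O(T^{-1/2})$. Apply Lemma \ref{charge} to $\theta v$, and then Theorem \ref{small} for a further time $\eps T$. We reach zero at time $(1+\eps)T$ with cost at most $(\|A'\|_{L^2}+\eps+o(1))T^{-3/2}$. Let $\eps\to0$.
\end{proof}

\section{Non-controllability with smaller controls}

\begin{theorem}\label{lower}
Let $u_0,u_1\in\cH$.
\begin{itemize}
\item[(a)] If $|u_0|\not\equiv|u_1|$ on $(-R,R)$, then $\liminf_{T\to0}T^{3/2}\cC_T(u_0,u_1)>0$.
\item[(b)] If $d(u_0)>0$, then $\liminf_{T\to0}T^{3/2}\cC_T(u_0,0)\ge c_*\sqrt{d(u_0)/|\kappa|}$.
\end{itemize}
\end{theorem}

A datum that vanishes for $x<0$ is supported in $[R-d(u_0),\infty)$. So Theorems \ref{upper} and \ref{lower} together give \eqref{sharp}.

\begin{corollary}\label{exact}
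Let $u_0\in C_c^\infty(\R)$ vanish for $x<0$, and let $d(u_0)>0$. Then $T^{3/2}\cC_T(u_0,0)\to c_*\sqrt{d(u_0)/|\kappa|}$ as $T\to0$. The limit is unchanged if only controls in $L^2(0,T;\cH)$ are admitted.
\end{corollary}

Theorem \ref{lower} follows from the next proposition. It says that the initial charge cannot move farther than a classical particle starting at rest under a force of size $|\kappa|\|u(t)\|^2$.

\begin{proposition}\label{speed}
Consider trajectories from $u_0$ to $u_1$, for a sequence $T\to0$, with $\|h\|_T=O(T^{-3/2})$. Let $I$ be a compact interval. Let $\rho$ satisfy
\[
\rho>\limsup_{T\to0}\,2|\kappa|\int_0^T(T-t)\|u(t)\|^2dt,\qquad I^\rho:=I+[-\rho,\rho]\subset(-R,R).
\]
Then $\|u_0\|_{L^2(I)}\le\|u_1\|_{L^2(I^\rho)}$.
\end{proposition}

Until the proposition is proved we work under its hypotheses. Put $f=\psi h$ and $V=\alpha+m(u)$. By \eqref{mass},
\begin{equation}\label{sizes}
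\sup_t\|u\|+\|f\|_{L^1L^2}\le CT^{-1},\qquad\|f\|_T\le CT^{-3/2},\qquad\|V_x\|_\infty\le CT^{-2}.
\end{equation}
We have no bound on $u_x$, and $V_{xx}$ may oscillate or concentrate.

\subsection{A two-particle identity}

For four functions $v_1,\dots,v_4$, put
\[
G(r,s)=\int v_1(x)\,\bar v_2(x+r)\,v_3(x+r+s)\,\bar v_4(x+s)\,dx .
\]
Let $Q(a,b;v)$ be the integral over $(x,r,s)$ of $|a(r)b(s)|$ times the modulus of this integrand. The Cauchy--Schwarz inequality in $(x,r)$ gives
\begin{equation}\label{Q2}
Q(a,b;v)\le\|a\|_\infty\|b\|_1\prod_k\|v_k\|.
\end{equation}
Let $\varpi(r)=(1+K^2r^2)^{-1}$. For any ordering $(i,k,l,n)$ of the four indices,
\begin{equation}\label{Q4}
Q(\varpi,\varpi;v)\le CK^{-3/2}\|v_i\|_4\|v_k\|_4\|v_l\|\|v_n\|.
\end{equation}
Indeed, the difference of the arguments of $v_l$ and $v_n$ involves $r$ or $s$, say $r$. For fixed $s$, apply the Cauchy--Schwarz inequality in $(x,r)$ to $v_lv_n$ and $\varpi(r)v_iv_k$, and then integrate in $s$. The resulting constant is $\|\varpi\|_2\|\varpi\|_1=CK^{-3/2}$.

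\begin{lemma}\label{two}
Let $v_k\in C([t_0,T];\cH)$ solve $i\partial_tv_k=-\partial_x^2v_k+Vv_k+f_k$, with $f_k\in L^1L^2$. Let $a$ be bounded and Lipschitz, with $a'\in L^1$. Let $b$ be rapidly decreasing and of bounded variation. Then
\begin{align*}
2\Big|\int_{t_0}^T\!\!\iint a'(r)\,b'(s)\,G\,dr\,ds\,dt\Big|\le{}&Q(a,b;v(t_0))+Q(a,b;v(T))\\
&+\int_{t_0}^T\Big(2\|V_x\|_\infty Q(a,sb;v)+\sum_kQ(a,b;v^{(k)})\Big)dt .
\end{align*}
Here $b'$ is a measure, and $v^{(k)}$ is $v$ with $v_k$ replaced by $f_k$.
\end{lemma}

\begin{proof}
The form $G$ extends continuously to the case of three factors in $\cH$ and one in $\cH'$, so we may differentiate it in $t$. Let $\partial_k$ act on the $k$th factor. Under the integral we have $\sum\partial_k=0$, $\partial_r=\partial_2+\partial_3$ and $\partial_s=\partial_3+\partial_4$. Hence $-\partial_1^2+\partial_2^2-\partial_3^2+\partial_4^2=-2\partial_r\partial_s$, and
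\[
i\partial_tG=-2\partial_r\partial_sG+G_V+\sum_k(-1)^{k+1}G[v^{(k)}].
\]
In $G_V$ the integrand has the extra factor $V(x)-V(x+s)+V(x+r+s)-V(x+r)$, whose modulus is at most $2\|V_x\|_\infty|s|$.

Test this identity against $a(r)b(s)$ and integrate in time. This proves the lemma for $a,b\in C_c^\infty$. The general case follows by approximation, since $G$ is bounded and continuous and $\sup_s\int|G|\,dr\le\prod\|v_k\|$.
\end{proof}

\begin{lemma}\label{L4}
We have $\int_0^T\|u\|_4^4\,dt\le CT^{-11/3}$. Consequently
\begin{equation}\label{L4b}
\int_0^T\|u\|_4^2\,dt\le CT^{-4/3},\qquad\int_0^T\|f\|\,\|u\|_4^2\,dt\le CT^{-10/3}.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{two} with all $v_k=u$. Take $b(s)=\frac12\sgn(s)e^{-\sigma|s|}$, so that $b'=\delta_0-\frac\sigma2e^{-\sigma|s|}$, and let $a'$ tend to $\delta_0$ with $|a|\le1$. We have $G(0,0)=\|u\|_4^4$, $G(0,s)\ge0$ and $\int G(0,s)\,ds=\|u\|^4$. By \eqref{sizes} and \eqref{Q2},
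\[
\int_0^T\|u\|_4^4\,dt\le CT^{-4}\big(\sigma T+\sigma^{-1}+T^{-1}\sigma^{-2}\big).
\]
Take $\sigma=T^{-2/3}$. The bounds \eqref{L4b} follow from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Propagation in the smoothed potential}

Fix a small $\eps>0$. Choose a real even Schwartz function $\eta$ such that $\hat\eta\in C_c^\infty(-1,1)$, $\hat\eta=1$ near $0$, and $\|\eta\|_1\le1+\eps$. To construct it, take an even $\eta_0\ge0$ of integral one with $\hat\eta_0\in C_c^\infty(-1,1)$, and a real even $\eta_1$ with $\hat\eta_1\in C_c^\infty$ equal to $1$ near $0$. Then use $\eta_0+\eta_1-\eta_0*\eta_1$, after replacing $\eta_1$ by $L^{-1}\eta_1(\cdot/L)$ with $L$ large. Put
\[
K=T^{-35/36},\qquad\eta_K=K\eta(K\cdot),\qquad V^\flat=\eta_K*V,\qquad V^\sharp=V-V^\flat .
\]
Then
\[
\|V_x^\flat\|_\infty\le F(t):=(1+\eps)\big(|\kappa|\|u(t)\|^2+\|\alpha'\|_\infty\big).
\]
By Bernstein's inequality, $V^\flat$ is entire in $x$, and for $x\in\R$ and $y\in\mathbb C$,
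\begin{equation}\label{entire}
|V^\flat(x+iy)-V^\flat(x)|\le F|y|e^{K|y|}.
\end{equation}

For $\delta>0$ define the following bounds for momentum and position:
\[
p_\delta(t)=\frac\delta T+\int_0^tF,\qquad q_\delta(t)=\delta+2\int_0^tp_\delta,\qquad I_\delta(t)=I+[-q_\delta(t),q_\delta(t)].
\]
We have $q_\delta(T)=3\delta+2\int_0^T(T-t)F\,dt$. So we can fix $\eps$ and $\delta_*>0$ such that $I_{\delta_*}(t)\subset I^\rho$ for all $t\le T$, when $T$ is small.

Let $\Pi_\delta(t)$ be the Fourier multiplier whose symbol is the indicator of $[-p_\delta(t),p_\delta(t)]$ convolved with the Gaussian probability density of variance $1/T$. Put $Z_\delta(t)=1_{I_\delta(t)}\Pi_\delta(t)$. This operator has norm at most one.

\begin{lemma}\label{box}
Let $0<\delta<\delta'$, $t_0\in[0,T]$ and $\|g\|\le1$. Let $\phi$ solve $i\phi_t=-\phi_{xx}+V^\flat\phi$ with $\phi(t_0)=Z_\delta(t_0)^*g$. Then, uniformly in $g$ and in $t_0\le t\le T$,
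\[
\|1_{\R\setminus I_{\delta'}(t)}\phi(t)\|+\|1_{|D|>p_{\delta'}(t)}\phi(t)\|=O(T^\infty).
\]
\end{lemma}

\begin{proof}
Let $y(t)$ be affine with $y'=2\beta$, and put $\Psi(t,x)=e^{\beta x}\phi(t,x+iy(t))$. When $\beta$ and $y$ are purely imaginary, this is a Galilean transformation, and
\[
i\Psi_t=-\Psi_{xx}+\beta^2\Psi+V^\flat(t,x+iy(t))\Psi .
\]
The datum
\[
\phi(t_0,x)=\frac1{2\pi}\int_{I_\delta(t_0)}\int_{|\xi|\le p_\delta(t_0)}g(x')\,e^{i\xi(x-x')-(x-x')^2/(2T)}\,d\xi\,dx'
\]
makes $\Psi(t_0)$ an entire $L^2$-valued function of $(\beta,y(t_0))$. By \eqref{entire} and the Dyson series around $V^\flat(t,x)$, the solution of the equation for $\Psi$ is entire in these parameters too. By analytic continuation, the relation between $\Psi$ and $\phi$ persists for real $\beta$ and $y$. For such values, $\frac d{dt}\|\Psi\|\le F|y|e^{K|y|}\|\Psi\|$.

Put $\nu=T^{-1/72}$, and suppose that $|\beta|\le\nu$ and $|y|\le2\nu T$. Then $\beta^2T$ and $y^2/T$ are bounded. So is $\int F|y|(e^{K|y|}-1)\,dt$, because $\int F\le C/T$ and $\nu^2KT=1$. Estimating the datum by Minkowski's inequality, we get
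\[
\|\Psi(t_1)\|\le\frac CT\exp\Big(\max_{x\in I_\delta(t_0)}\beta x+p_\delta(t_0)|y(t_0)|+\int_{t_0}^{t_1}F|y|\,dt\Big).
\]

The choice $\beta=0$, $y=\pm\nu T$ gives
\[
\|e^{\mp\nu TD}\phi(t_1)\|\le CT^{-1}e^{\nu Tp_\delta(t_1)}.
\]
For the choice $\beta=\pm\nu$, $y=2\beta(t-t_1)$, the last two terms in the exponent add up to $2\nu\int_{t_0}^{t_1}p_\delta$. This gives
\[
\|e^{\beta x}\phi(t_1)\|\le CT^{-1}\exp\Big(\max_{x\in I_\delta(t_1)}\beta x\Big).
\]
Both tails in the statement are therefore at most $CT^{-1}e^{-\nu(\delta'-\delta)}$.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Proposition \ref{speed}]
Put $e(\delta)=\sup_t\|Z_\delta(t)u(t)\|$. Fix $0<\delta<\delta'<\delta''\le\delta_*$, and let $\phi$ be as in Lemma \ref{box}. We claim that
\begin{equation}\label{key}
\big|\langle u(t_0),\phi(t_0)\rangle-\langle u_1,\phi(T)\rangle\big|\le CK^{-3}\|u(t_0)\|^3+CT^{1/24}+CT^{1/8}e(\delta'').
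\end{equation}

We have $i\frac d{dt}\langle u,\phi\rangle=\langle V^\sharp u+f,\phi\rangle$. Since $f=0$ on $I^\rho$, Lemma \ref{box} shows that $f$ contributes $O(T^\infty)$. Next,
\[
V^\sharp=(\alpha-\eta_K*\alpha)+w*|u|^2,\qquad w=\kappa\big(|x|-\eta_K*|x|\big).
\]
The first part is $O(1/K)$, so it contributes $O(1/K)$.

The function $w$ has the form $K^{-1}w_1(K\cdot)$, with $w_1$ even, bounded and rapidly decreasing. Its integral is zero, because $\hat w_1=-2\kappa(1-\hat\eta)/\xi^2$ vanishes near the origin. In particular $\|V^\sharp\|_\infty\le CT^{-2}K^{-1}$. Put
\[
a(r)=\int_{-\infty}^rw,\qquad b(s)=1_{s>0}-\int_{-\infty}^s\eta_K .
\]
Then $a'=w$ and $b'=\delta_0-\eta_K$. Moreover $K^2|a|$, $|b|$, $K|sb|$, $K|w|$ and $K^{-1}|\eta_K|$ are all bounded by $C\varpi$. Take $v=(u,u,u,\phi)$. The term that remains is
\begin{equation}\label{decomp}
\langle(w*|u|^2)u,\phi\rangle=\int w(r)G(r,0)\,dr=\iint a'(r)b'(s)G+\iint w(r)\eta_K(s)G .
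\end{equation}

\emph{The nonresonant part.} Apply Lemma \ref{two} to the first term on the right of \eqref{decomp}, with $f_1=f_2=f_3=f$ and $f_4=-V^\sharp\phi$. By \eqref{Q2}, the boundary terms are at most $CK^{-3}(\|u(t_0)\|^3+\|u_1\|^3)$.

In each of the other terms, use \eqref{Q4} with two factors $u$ in $L^4$, and then \eqref{L4b}. The potential term and the term with $f_4$ are at most
\[
CK^{-2}\cdot T^{-2}K^{-1}\cdot K^{-3/2}\cdot T^{-1}\int_0^T\|u\|_4^2\,dt\le CK^{-9/2}T^{-13/3}=CT^{1/24}.
\]
The terms with $f$ are at most $CK^{-7/2}T^{-10/3}=CT^{5/72}$.

\emph{The resonant part.} In the last term of \eqref{decomp}, the integration in $s$ convolves $v_3(\cdot+r)\bar\phi$ with $\eta_K$. We show that $v_3=u$ may be replaced by $Z_{\delta''}u$ at the price of $O(T^\infty)$. All errors are estimated by \eqref{Q2} and Lemma \ref{box}.

First replace $\phi$ by $1_{|D|\le p_{\delta'}}\phi$. Then only the frequencies $|\xi|\le p_{\delta'}+K$ of $v_3$ contribute. Since $K=o(1/T)$, the symbol of $\Pi_{\delta''}$ is $1+O(T^\infty)$ there. So we may replace $v_3$ by $\Pi_{\delta''}u$, and then restore $\phi$.

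Next replace $\phi$ by $1_{I_{\delta'}}\phi$. The arguments of $v_3$ and $\phi$ differ by $r$, and $w(r)=O(T^\infty)$ for $|r|\ge\delta''-\delta'$. So we may insert the factor $1_{I_{\delta''}}$ in $v_3$.

By \eqref{Q4} and \eqref{L4b}, the time integral of the resonant part is now at most
\[
CK^{-3/2}T^{-4/3}e(\delta'')+O(T^\infty)=CT^{1/8}e(\delta'')+O(T^\infty).
\]
This proves \eqref{key}.

\emph{Bootstrap.} We have $\langle u(t_0),\phi(t_0)\rangle=\langle Z_\delta(t_0)u(t_0),g\rangle$ and $K^{-3}T^{-3}=T^{-1/12}$. Taking the supremum over $g$ and $t_0$ in \eqref{key} gives
\[
e(\delta)\le CT^{-1/12}+CT^{1/8}e(\delta'')\qquad\text{whenever }0<\delta<\delta''\le\delta_* .
\]
Start from $e(\delta_*)\le C/T$. Eight iterations give $e(\delta_*/2)\le CT^{-1/12}$.

Now use \eqref{key} with $t_0=0$, $\delta=\delta_*/4$ and $\delta''=\delta_*/2$. Since $\|u(0)\|$ is bounded, its right side is $O(T^{1/24})$. By Lemma \ref{box}, $\phi(T)$ is $O(T^\infty)$ in $L^2(\R\setminus I^\rho)$. Hence
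\[
\|\Pi_\delta(0)u_0\|_{L^2(I)}\le\|u_1\|_{L^2(I^\rho)}+CT^{1/24}.
\]
Finally, $\Pi_\delta(0)u_0\to u_0$ in $L^2$ as $T\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
(a) Suppose that $\|h\|_T=o(T^{-3/2})$ along a sequence. By \eqref{mass}, $\sup_t\|u\|=o(1/T)$, so Proposition \ref{speed} applies with every small $\rho>0$. It gives $\|u_0\|_{L^2(I)}\le\|u_1\|_{L^2(I)}$ for every compact interval $I\subset(-R,R)$. Time reversal gives the opposite inequality. Hence $|u_0|=|u_1|$ on $(-R,R)$.

(b) Suppose that $u(T)=0$ and $T^{3/2}\|h\|_T\le c<c_*\sqrt{d(u_0)/|\kappa|}$ along a sequence. Put $A(s)=T\|u(Ts)\|$. By \eqref{mass}, $\|A'\|_{L^2(0,1)}\le c$. Also $A(1)=0$ and $A(0)=O(T)$. Lemma \ref{bessel}, applied to $A(s)-(1-s)A(0)$, gives
\[
\limsup_{T\to0}\,2|\kappa|\int_0^T(T-t)\|u\|^2dt=\limsup_{T\to0}\,2|\kappa|\int_0^1(1-s)A^2ds\le\frac{|\kappa|c^2}{c_*^2}<d(u_0).
\]
Choose $\rho$ strictly between the last two numbers, and $x_0$ with $u_0(x_0)\ne0$ and $R-|x_0|>\rho$. Proposition \ref{speed}, applied to a small interval around $x_0$, shows that $u_0$ vanishes on that interval. This is a contradiction.
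\end{proof}

\begin{remark}\label{split}
For the split kernel $\kappa(|x-y|-\mu(x))$ of \cite{DSR}, with $\mu$ smooth and equal to $|x|$ for $|x|\ge2$, the potential $V$ has the extra term $-\kappa\mu(x)\|u\|^2$. All moments of $\eta$ of positive order vanish, so this term contributes $O(T^\infty)$ to $V^\sharp$. It contributes at most $|\kappa|\|\mu'\|_\infty\|u\|^2$ to $|V_x|$. Hence Theorem \ref{lower} holds for that model with $|\kappa|$ replaced by $|\kappa|(1+\|\mu'\|_\infty)$. It applies in particular to controls measured in the stronger norm of $L^2(0,T;\cH)$ used in \cite{DSR}. We do not claim the upper bounds for the split kernel.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AH} J. E. Avron and I. W. Herbst, Spectral and scattering theory of Schr\"odinger operators related to the Stark effect, \emph{Comm. Math. Phys.} 52 (1977), 239--254.
\bibitem{BM} K. Beauchard and F. Marbach, Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations, arXiv:1712.09790.
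\bibitem{BLNR} U. Bortolozzo, J. Laurie, S. Nazarenko and S. Residori, Optical wave turbulence and the condensation of light, \emph{J. Opt. Soc. Am. B} 26 (2009), 2280--2284.
\bibitem{CDS} R. Carles, E. Dumas and C. Sparber, Multiphase weakly nonlinear geometric optics for Schr\"odinger equations, \emph{SIAM J. Math. Anal.} 42 (2010), 489--518.
\bibitem{CLL} L. Chen, H. Liu and H. Liu, Observable sets for the Schr\"odinger equation with potential $|x|$, arXiv:2610.09850.
\bibitem{CT} J. M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, \emph{Comm. Math. Phys.} 34 (1973), 251--270.
\bibitem{Co} J.-M. Coron, \emph{Control and Nonlinearity}, American Mathematical Society, 2007.
\bibitem{DSR} M. De Leo, C. S\'anchez Fern\'andez de la Vega and D. Rial, Controllability of Schr\"odinger equation with a nonlocal term, arXiv:1204.2160.
\bibitem{La} C. Laurent, Global controllability and stabilization for the nonlinear Schr\"odinger equation on an interval, \emph{ESAIM Control Optim. Calc. Var.} 16 (2010), 356--379.
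\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.
\bibitem{Mi} L. Miller, How violent are fast controls for Schr\"odinger and plate vibrations?, \emph{Arch. Ration. Mech. Anal.} 172 (2004), 429--456.
\bibitem{NX} J. Niu and S. Xiang, Small-time global controllability of NLS on torus with localized internal control, arXiv:2612.33071.
\bibitem{PV} F. Planchon and L. Vega, Bilinear virial identities and applications, \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 42 (2009), 261--290.
\bibitem{RZ} L. Rosier and B.-Y. Zhang, Exact boundary controllability of the nonlinear Schr\"odinger equation, \emph{J. Differential Equations} 246 (2009), 4129--4153.
\bibitem{Sh} J. Shatah, Normal forms and quadratic nonlinear Klein--Gordon equations, \emph{Comm. Pure Appl. Math.} 38 (1985), 685--696.
\bibitem{ZL} L. Zhang and X. Li, Global exact controllability for Schr\"odinger equations with Lipschitz and logarithmic nonlinearities, arXiv:2610.27658.
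\end{thebibliography}

\end{document}
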